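# A Sharp Trade-off Between Crashes and Evaluations for Hidden Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden constraint is detected only when an evaluation of the objective crashes. We ask how many crashes are needed to minimize, to accuracy $\varepsilon$, a convex function with values in $[-1,1]$ over a hidden convex subset of the unit ball of $\mathbb R^n$ that contains the ball of radius $\varepsilon$ about the origin.

Let $n$ be large and $2^{-n}\le\varepsilon\le n^{-20}$. We prove that a randomized method making $T$ evaluations, at most $K$ of which crash, exists only if $K\log(eT/K)$ is at least of order $n^2\log(1/\varepsilon)$. Up to an absolute constant this condition is also sufficient, provided $K$ is at least of order $n\log n\log(1/\varepsilon)$. When $T$ is unlimited, the optimal number of crashes is $\Theta(n\log(1/\varepsilon))$.

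The case $K=T$ shows that, in this range of accuracies, the randomized query complexity of convex optimization with a membership oracle is $\Theta(n^2\log(1/\varepsilon))$, with no further logarithmic factor. Only evaluations are counted, and the optimal method is obtained nonconstructively from the minimax theorem.

**Keywords:** Derivative-free optimization, hidden constraints, extreme barrier, membership oracle, cutting planes, oracle complexity.

## 1 Introduction

We study the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\Omega,\end{array}\tag{1}$$

where $\Omega$ is closed and convex, $\varepsilon B\subseteq\Omega\subseteq B$, $B$ is the Euclidean unit ball of $\mathbb R^n$, and $f:\Omega\to[-1,1]$ is convex and continuous. An *evaluation* at $x$ returns the extreme barrier value, which is $f(x)$ if $x\in\Omega$ and $+\infty$ otherwise. The second outcome is a *crash*.

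A *$(T,K)$-method* is a randomized algorithm that, on every problem (1), makes at most $T$ evaluations, suffers at most $K$ crashes, and with probability at least $2/3$ returns $x\in\Omega$ with $f(x)\le\min_\Omega f+\varepsilon$.

Gratton and Vicente [9], like Audet and Dennis [1], treat two kinds of constraints by different means. Relaxable constraints have a measurable violation, which enters a merit function. Unrelaxable ones, including the hidden and yes/no constraints in the taxonomy of [14], are left to the extreme barrier. Their theory requires poll directions that are dense in a cone, and it does not limit how often the barrier is hit. Yet hitting it may mean a failed experiment, a concern in controller tuning for example [21]. Some crashes are unavoidable, since a yes/no constraint gives no warning. The question is how many, and how far caution can reduce their number.

Earlier complexity results count all evaluations alike. Polynomial bounds go back to [10, 16]. Lee, Sidford, and Vempala [15] solve (1) with $O(n^2\log^{O(1)}(n/\varepsilon))$ evaluations. For a known domain, Protasov [17] uses $O(n^2\log n\log(1/\varepsilon))$ exact function values. Basu, Kerger, and Molinaro [2] prove quadratic lower bounds, tight up to a logarithm, for oracles that return one bit of first-order information. Lower bounds for exact function values, including a nearly quadratic one, were obtained recently [6, 13]. A quadratic total cost is therefore expected. To our knowledge, neither its exact order nor the number of crashes has been determined.

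We write $L=\log(1/\varepsilon)$ and use $c,C$ for positive absolute constants.

**Theorem 1.1** *Let $n\ge C$ and $1\le K\le T$.*

*(i) If $\varepsilon\le n^{-20}$ and a $(T,K)$-method exists, then $K\log(eT/K)\ge cn^2L$. This holds even when $f$ is linear and known.*

*(ii) If $2^{-n}\le\varepsilon\le1/2$, $K\log(eT/K)\ge Cn^2L$, and $K\ge CnL\log n$, then a $(T,K)$-method exists.*

*(iii) If $\varepsilon\le1/n$, the least $K$ for which a $(T,K)$-method exists for some $T$ is $\Theta(nL)$.*

Thus, in the common range of (i) and (ii), a method using the optimal order of evaluations must allow a constant fraction of them to crash. Multiplying its budget by $2^b$, with $1\le b\le n/\log n$, divides the necessary number of crashes by a factor of order $b$ and no more.

The main difficulty is (ii). A cutting-plane method needs about $nL$ cuts, and the usual way of describing a valid cut takes at least order $n\log n$ bits. We can afford $O(n)$. A cut known so coarsely is reliable at typical points of the localization set, but not at its remote corners, where the solution may lie. We show that a cut can be expensive to describe only if it brings matching progress of another kind. The link is a determinant inequality (Lemma 4.1).

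Several ingredients are borrowed. We use the radial reformulation of Renegar [18], local linearization at a random point as in [15], subtractive dithering [20], and recovery by conditional sampling in the spirit of [12]. Combining a minimax theorem with an information count follows the bandit literature [4, 19]. Our potential joins two known functionals, those of log-concave projection [7] and of radial isotropy [8, 22]. The quantity $K\log(eT/K)$ is familiar from the one-dimensional egg-dropping puzzle.

Section 2 describes the algorithm. Section 3 studies its potential, and Section 4 the cost of reading a cut. Parts (ii), (i), and (iii) of Theorem 1.1 are proved in Sections 5, 6, and 7. Section 8 lists what remains open, and Appendix A collects standard facts.

## 2 A cutting method for hidden constraints

In Sections 2–5, $n$ is large and $2^{-n}\le\varepsilon\le1/2$. The integer $b$, with $1\le b\le n/\log n$, measures caution. A small absolute constant $\delta$ is fixed in Section 3.

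### 2.1 Questions about a gradient

Let $\gamma$ be the gauge of the convex body $\{(x,t):x\in\Omega,\ -1\le t\le2-f(x)\}$, and put $F(y)=\gamma(y,1)$. Then $F$ is convex and $1/\varepsilon$-Lipschitz on $\mathbb R^n$. For $\tau>0$,

$$F(y)\le\tau\iff y/\tau\in\Omega\ \text{ and }\ f(y/\tau)\le2-1/\tau .$$

One evaluation therefore answers the *question* "$F(y)\le\tau$?", and only the answer *no* can involve a crash. The minimum $F_*=1/(2-\min f)\in[1/3,1]$ is attained at some $y_*\in B$. An answer *yes* with $\tau\le F_*+\varepsilon/9$ exhibits a solution of (1) to accuracy $\varepsilon$. Our method returns the best point it has evaluated.

Put $\sigma=\varepsilon^2/100$. Given a center $\bar x\in2B$, draw $y$ uniformly from the axis-parallel cube with center $\bar x$ and half-diagonal $\sigma$, and let $g=\nabla F(y)$. Call the iteration *final* if $F(y)\le F_*+\varepsilon/20$. Otherwise convexity gives

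$$g\cdot(x-\bar x)\le F(x)-F(y)+\sigma/\varepsilon\le-\varepsilon/40\qquad\forall x\in y_*+\sigma B,\tag{2}$$

and in particular $\|g\|\ge\varepsilon/120$.

**Lemma 2.1** *Let $0<\eta<\varepsilon$. There is a search that receives $O(1+\log(n/\eta)/b)$ answers no, asks $O(2^b(1+\log(n/\eta)/b))$ questions, and finds a solution of (1) if the iteration is final.*

*With probability at least $1-\eta$, every subsequent question "$u\cdot g\le t$?" can be simulated by one question about $F$, correctly whenever $|u\cdot g-t|>2\eta\|u\|$.*

**Proof.** Let $h=\eta^2\varepsilon\sigma n^{-5/2}$ and $\ell=h\sqrt n$. The remainder $F(y+u)-F(y)-g\cdot u$ is convex and nonnegative. Since $hB\subseteq\operatorname{conv}\{\pm\ell e_i\}$, it is bounded on $hB$ by $\sum_iD_i$, where

$$D_i=F(y+\ell e_i)+F(y-\ell e_i)-2F(y).$$

The integral of $D_i$ along any line parallel to $e_i$ is at most $2\ell^2/\varepsilon$. Hence $\mathbb E\sum_iD_i\le n^{5/2}h^2/(\varepsilon\sigma)=\eta^2h$. With probability at least $1-\eta$, the remainder is thus at most $\eta h$ on $hB$.

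We know that $F(y)\in(0,4/\varepsilon]$. Split the current interval into $2^b$ parts and ask downward from the top until the first no. Repeating this yields a yes at some $\tau\in[F(y),F(y)+\eta h]$. For a unit vector $u$, simulate the question by "$F(y+hu)\le\tau+ht$?". If $|t|>1/\varepsilon$, the answer is known without an evaluation. $\square$

The proof leaves slack in its tolerances. The lemma therefore remains valid when the tested points $(y/\tau,1/\tau)$ are rounded to a sufficiently fine finite grid depending only on $n,\varepsilon,\eta$. We always do so.

### 2.2 Models

Fix a finitely supported prior distribution on problems (1). It will be removed in Section 5. Let $d=n+1$, let $\xi$ be uniform on $\sigma B$ and independent of everything else, and put

$$X=(y_*+\xi,1),\qquad\Gamma=\{(x,t)\in\mathbb R^d:\|x\|\le2t\}.$$

A *model* is a pair $(U,A)$. Here $U$ is continuous, convex, and positively homogeneous on $\Gamma$, and positive away from the origin. The $d\times d$ matrix $A$ is positive definite. With $V(x)=(d\,x^\top A^{-1}x)^{1/2}$, define for a law $\nu$ of $X$

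$$\Phi(U,A;\nu)=d\,\mathbb E_\nu\log\big(U(X)+V(X)\big)+\tfrac12\log\int_\Gamma e^{-U}+\tfrac14\log\det A .\tag{3}$$

The *potential* $\Phi(\nu)$ is the infimum of (3) over all models.

A model determines a log-concave density $p\propto e^{-U}$ on $\Gamma$ and its second moment matrix $\Sigma=\mathbb E_p\,xx^\top$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, define $\|v\|_A$ likewise, and set $|v|^2=\|v\|_A^2+\|v\|_\Sigma^2$. We also put

$$Z=\frac{dX}{V(X)},\qquad s=\frac{V(X)}{U(X)+V(X)},\qquad Y=sZ,\qquad N(\nu)=\mathbb E_\nu[sZZ^\top].$$

Note that $Z^\top A^{-1}Z=d$.

The *center* $\bar x$ of the model is the point such that the mean of $p$ is a multiple of $(\bar x,1)$. The *cut* is $G=(g,-g\cdot\bar x)$. At an iteration that is not final, (2) gives

$$\mathbb E_p[G\cdot x]=0,\qquad G\cdot X<0.\tag{4}$$

To guess the cut we use the probability density

$$q(v)\ \propto\ Q(v)=\mathbf 1\{\|v\|_\Sigma\le7\}\,\det\Big(\Sigma+\mathbb E_\nu\frac{sZZ^\top}{1+(v\cdot Z)^2}\Big).\tag{5}$$

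### 2.3 The algorithm

The cut is accessed through the following operation, which Lemma 5.1 implements with few crashes.

**Begin (measurement).**
Given $a\in\mathbb R^d$ and $\rho\ge|G-a|$, a group of $m$ measurements at $(a,\rho)$ returns $H$ and

$$\omega=H(G-a)/\rho+\mathbf e.$$

The $m$ rows of $H$ are independent $\mathcal N(0,A+\Sigma)$ vectors. The error $\mathbf e$ is uniform on $[-\delta/2,\delta/2]^m$ and independent of $H$, of $X$, and of the past. A vector $a'$ is *$\tau$-consistent* with the group if $\|\omega-H(a'-a)/\rho\|\le\tau\sqrt m$.
**End (measurement).**

**Algorithm 2.1 (Main)**

**Initialization.** Let $\nu_0$ be the law of $X$.

**For** $t=0,1,2,\ldots$

1. **Model step:** Choose a model with $\Phi(U,A;\nu_t)\le\Phi(\nu_t)+2\delta$ and $U\ge\delta V/d$.
2. **Probe step:** Draw $y$ near its center and run the search of Lemma 2.1.
3. **Reading step:** Obtain $\widehat G_t$ from Algorithm 2.2, with $\nu=\nu_t$ in (5).
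4. **Update:** Let $\nu_{t+1}$ be the law of $X$ given $\widehat G_0,\ldots,\widehat G_t$ and given that no iteration so far was final.

For Step 1, take the first model within $\delta$ of the infimum in a fixed countable dense family, and add $\delta V/d$ to $U$. This raises (3) by at most $\delta$.

**Algorithm 2.2 (Reading a cut)**

**Initialization.** Draw $z\sim\mathcal N(0,A+\Sigma)$. By bisection on the exponent, find $\rho_0$ between $n^4|z\cdot G|$ and four times that number. Set $a=0$, $\rho=\rho_0$, and $m_0=\lceil n/\log n\rceil$. Let $\Pi$ be the law of $2^{-J}\rho_0v$, where $v\sim q$ and, independently, $\mathbb P(J=j)=2^{-j}$ for $j\ge1$.

**While** $\|a\|_\Sigma<2\rho$, try $m=m_0,2m_0,4m_0,\ldots$ until a candidate is accepted:

1. **Candidate:** Take $m$ measurements at $(a,\rho)$. Draw $a'$ from $\Pi$ conditioned on $|a'-a|\le2\rho$ and on $\frac1{32}$-consistency. The attempt fails if this event has measure zero.
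2. **Test:** Take $m$ new measurements. If $a'$ is $\frac14$-consistent with them, accept it and replace $(a,\rho)$ by $(a',\rho/2)$.

**Output.** Work in coordinates where $A+\Sigma=I$. Take $9d$ measurements, repeating until the smallest singular value of $H$ is at least $\sqrt d$. Return $\widehat G=a/\rho+H^+\omega$, where $H^+$ is the pseudoinverse.

Three accidents are possible. A question asked during a measurement may be answered wrongly, $\rho_0$ may fall outside $[|G|,n^5|G|]$, or a candidate with $|a'-G|>\rho/2$ may be accepted. In the *corrected run*, a wrong answer is replaced by the right one, a bad $\rho_0$ is replaced by $|G|$, and a bad candidate is rejected. The corrected run ends after the probe step of its first final iteration.

The laws $\nu_t$ are defined recursively as conditional laws in the corrected run. They depend only on the prior and on the vectors $\widehat G$, so the actual algorithm can use them. Sections 3 and 4 concern the corrected run. Since $\xi$ takes no part in it, each $\nu_t$ is a mixture of uniform distributions on balls of radius $\sigma$.

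At the output step, the last two tests of the loop condition give $1\le\|G/\rho\|_\Sigma\le6$. Moreover $\widehat G-G/\rho=H^+\mathbf e$, and $\|Y\|^2\le d$ in the coordinates of that step. Therefore

$$|\widehat G-G/\rho|\le2\delta,\qquad\mathbb E_{\mathbf e}\,|(\widehat G-G/\rho)\cdot Y|\le\delta.\tag{6}$$

## 3 Behavior of the potential

We first bound the total decrease available.

**Lemma 3.1** *If $\nu$ is a mixture of uniform distributions on balls of radius $\sigma$ in $2B\times\{1\}$, then $\Phi(\nu_0)-\Phi(\nu)\le CnL$.*

**Proof.** For a positive homogeneous function $W$ on $\Gamma$, one has $\int_\Gamma e^{-W}=n!\int_{2B}W(x,1)^{-d}dx$. The differential entropy of $\nu$ is at least $\log\operatorname{vol}(\sigma B)$. Gibbs' inequality thus gives

$$d\,\mathbb E_\nu\log W(X)+\log\int_\Gamma e^{-W}\ge\log\big(n!\operatorname{vol}(\sigma B)\big).$$

Apply this to $U$ and to $V$. Since $U+V\ge\sqrt{UV}$ and $\int_{\mathbb R^d}e^{-V}\le C^d(\det A)^{1/2}$, we get $\Phi(\nu)\ge\frac12n\log n+n\log\sigma-Cn$. The model $U(x,t)=t$, $A=dI$ shows that $\Phi(\nu_0)\le\frac12n\log n+Cn$. $\square$

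The potential drops whenever the ellipsoid of the model is too wide for the law.

**Lemma 3.2** *If $A^{-1/2}N(\nu)A^{-1/2}$ has $r$ eigenvalues below $1/10$, then $\Phi(\nu)\le\Phi(U,A;\nu)-r/6$.*

**Proof.** Let $P$ project onto the corresponding eigenvectors, and replace $A^{-1}$ by $A^{-1/2}(I+3P)A^{-1/2}$. Then $V(X)$ grows by at most $3d\|PA^{-1/2}X\|^2/(2V(X))$. The first term of (3) therefore grows by at most

$$\tfrac32\,\mathbb E_\nu\big[s\|PA^{-1/2}Z\|^2\big]\le0.15\,r.$$

The last term falls by $\frac r4\log4>0.34\,r$. $\square$

**Lemma 3.3** *For $\delta<1/12$, the models chosen by Algorithm 2.1 satisfy:*

*(i) $|v\cdot x|\le3\|v\|_\Sigma U(x)$ for all $v$ and all $x\in\Gamma$;*

*(ii) $\|v\|_A\le30d^{3/2}\|v\|_\Sigma$ for all $v$;*

*(iii) all eigenvalues of $A$ and $\Sigma$ lie within a factor $(n/\varepsilon)^{C}$ of one another.*

**Proof.** (i) Let $U(x)=1$ and $x'\sim p$. By subadditivity of $U$, the density of $x'+x$ is at most $ep$. The triangle inequality in $L^2$ gives $|v\cdot x|\le(1+\sqrt e)\|v\|_\Sigma$.

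(ii) Step 1 and Lemma 3.2 imply $N(\nu_t)\succeq A/10$. By (i), $|v\cdot Y|\le3d\|v\|_\Sigma$. Hence

$$\tfrac1{10}\|v\|_A^2\le\mathbb E\big[|v\cdot Z|\,|v\cdot Y|\big]\le\sqrt d\,\|v\|_A\cdot3d\|v\|_\Sigma .$$

(iii) Let $\alpha\le\beta$ be the extreme eigenvalues of $A$, and let $v$ be a unit eigenvector for $\alpha$. Then $\|Z\|^2\le d\min\{\beta,5\alpha/(v\cdot X)^2\}$. For every $\tau>0$,

$$\beta/10\le\mathbb E\|Z\|^2\le d\beta\,\mathbb P(|v\cdot X|\le\tau)+5d\alpha/\tau^2 .$$

The probability is at most $C\sqrt n\,\tau/\sigma$. Indeed, either the first $n$ coordinates of $v$ have norm at least $1/4$ and we use $\xi$, or else $|v\cdot X|\ge0.4$ always. Taking $\tau=c\sigma d^{-3/2}$ bounds $\beta/\alpha$.

Finally, $\mathbb E_pU^2=d(d+1)$ by homogeneity. So $U\ge\delta V/d$ gives $\Sigma\preceq Cd^3A$, and (ii) gives the reverse comparison. $\square$

For an iteration $t$ that is not final, let $\rho$ be the last radius in Algorithm 2.2. Let $r_t$ be the number of eigenvalues of $A^{-1/2}N(\nu_{t+1})A^{-1/2}$ below $1/10$, computed with the model of iteration $t$. Define the *progress* of the iteration as

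$$\Delta_t=1+|G\cdot Y|/\rho+r_t+\mathrm{KL}(\nu_{t+1}\|\nu_t).$$

**Theorem 3.1** *If $\delta$ is small enough, then $\mathbb E\sum_t\Delta_t\le CnL$, where the sum runs over the iterations before the first final one.*

**Proof.** Let $\varphi(u)=u+\max(u,0)$. After an iteration that is not final, consider

$$U'(x)=U(x)+\theta\varphi(\widehat G\cdot x).$$

Since $\|\widehat G\|_\Sigma\le7$, Lemma 3.3(i) shows that $(U',A)$ is a model for $0<\theta\le1/84$.

Under $p$, the variable $G\cdot x/\rho$ is log-concave, with mean zero and variance at least one. By (A.1) and (6), $\mathbb E_p\varphi(\widehat G\cdot x)\ge c-4\delta$. For small $\theta$, (A.1) then gives

$$\log\int_\Gamma e^{-U'}-\log\int_\Gamma e^{-U}\le-\theta(c-4\delta)+C\theta^2 .$$

Also, $G\cdot Y<0$ by (4), so at the point $X$

$$d\log\frac{U'+V}{U+V}\le\theta\varphi(\widehat G\cdot Y)\le-\theta|G\cdot Y|/\rho+2\theta|(\widehat G-G/\rho)\cdot Y|.$$

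The last term has mean at most $2\theta\delta$. Fix $\theta$ small, and take $\delta$ much smaller.

Let $S$ be the event that iteration $t$ is not final. On its complement, define $\nu_{t+1}$ by conditioning on that complement, and keep the model $(U,A)$. Given $\widehat G_0,\ldots,\widehat G_{t-1}$ and that iteration $t$ is reached, the mean of $\nu_{t+1}$ is $\nu_t$. Moreover, (3) is affine in the law.

The model $(U',A)$ gives one upper bound on $\Phi(\nu_{t+1})$, and Lemma 3.2 gives another. Averaging the two yields, under the same conditioning,

$$\mathbb E\,\Phi(\nu_{t+1})\le\Phi(\nu_t)+2\delta-c_1\mathbb E\big[\mathbf 1_S(1+|G\cdot Y|/\rho+r_t)\big],$$

where $c_1>0$ does not depend on $\delta$. Take $\delta\le\min\{c_1/4,1/256\}$ and sum over $t$ up to any finite horizon. At most one iteration is final, so Lemma 3.1 bounds the contribution of the first three terms of $\Delta_t$ by $CnL$.

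By the chain rule, the expected sum of the divergences is at most the mutual information between $X$ and the observations. This is at most $\log\operatorname{vol}(2B)-\log\operatorname{vol}(\sigma B)\le CnL$. $\square$

## 4 The cost of reading a cut

We now show that an iteration takes $O(n\Delta_t)$ measurements on average. Throughout the section we use coordinates in which $A+\Sigma=I$. Then $|\cdot|$ is the Euclidean norm, $|Z|\le\sqrt d$, and $\Sigma\succeq2d^{-4}I$ by Lemma 3.3(ii). Balls are denoted by $B(v,r)$.

The key fact is that $q$ gives substantial weight to every cut that brings little progress.

**Lemma 4.1** *Let $\nu'\ll\nu$, and suppose that $A^{-1/2}N(\nu')A^{-1/2}$ has $r$ eigenvalues below $1/10$. Then, whenever $\|v\|_\Sigma\le7$,*

$$\log q(v)\ge\tfrac d2\log d-Cd\big(1+\mathrm{KL}(\nu'\|\nu)+\mathbb E_{\nu'}|v\cdot Y|\big)-4r\log d .$$

**Proof.** We first bound $\int Q$. Put $z_i=\sqrt d\,\Sigma^{1/2}e_i$, so that $\Sigma=\frac1d\sum_iz_iz_i^\top$. Let $\lambda$ be the law of $Z$ weighted by $s$, plus a mass $1/d$ at each $z_i$. This measure has mass at most $2$ and is supported in $B(0,\sqrt d)$.

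If $\|v\|_\Sigma\le7$, the inequality of arithmetic and geometric means gives $\prod_i(1+(v\cdot z_i)^2)\le50^d$. Each of the added atoms occurs at most once in a nonzero term of the Cauchy–Binet expansion (A.3). Consequently

$$Q(v)\le\frac{50^d}{d!}\int\frac{\det(u_1,\ldots,u_d)^2}{\prod_j(1+(v\cdot u_j)^2)}\,d\lambda^{\otimes d}(u).$$

The integral of the fraction with respect to $v$ is $\pi^d|\det(u_1,\ldots,u_d)|\le\pi^dd^{d/2}$. Hence $\int Q\le C^dd^{-d/2}$.

Next we bound $Q(v)$ from below. Let $P$ project onto the eigenvectors of $\Sigma+N(\nu')$ with eigenvalue below $1/10$. On a subspace of codimension $r$, the quadratic form of $\Sigma+N(\nu')$ dominates that of $(\Sigma+A)/10$. So $P$ has rank at most $r$. Put

$$D=\Sigma+P+N(\nu')\succeq I/10,\qquad w=\frac{\min\{1,(d\nu'/d\nu)^{-1}\}}{1+(v\cdot Z)^2}.$$

The matrix in (5) dominates $\frac12\Sigma+d^{-4}P+\mathbb E_{\nu'}[wsZZ^\top]$, which is obtained by reweighting the three parts of $D$. We have $\operatorname{tr}(D^{-1}\Sigma)\le d$, $\operatorname{tr}(D^{-1}P)\le r$, and $Z^\top D^{-1}Z\le10d$. Inequality (A.4) therefore gives

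$$\log Q(v)\ge-d\log20-4r\log d-10d\,\mathbb E_{\nu'}[s\log(1/w)].$$

To finish, use $s\log(1+(v\cdot Z)^2)\le|v\cdot Y|$ and $\mathbb E_{\nu'}\log^+(d\nu'/d\nu)\le\mathrm{KL}(\nu'\|\nu)+1$. $\square$

**Theorem 4.1** *The corrected run takes $O(n^2L)$ measurements in expectation.*

**Proof.** Let $\tau\in\{\frac1{32},\frac14\}$, and note that $\|\mathbf e\|\le\tau\sqrt m/4$. By (A.2), a fixed vector within $\tau\rho/4$ of $G$ is $\tau$-consistent with probability at least $1-e^{-cm}$. A vector at distance at least $2\tau\rho$ is $\tau$-consistent with probability at most $e^{-cm}$.

Consider one pass through the while loop. Condition on $G$ and on the past, and put

$$R(\rho)=\Pi(B(G,4\rho))\,/\,\Pi(B(G,\rho/128)).$$

Except with probability $2e^{-cm}$, at least half of the mass of $B(G,\rho/128)$ is $\frac1{32}$-consistent. The expected consistent mass in $B(a,2\rho)\setminus B(G,\rho/16)$ is at most $e^{-cm}\Pi(B(G,4\rho))$. A candidate in $B(G,\rho/16)$ fails the test with probability at most $e^{-cm}$. An attempt thus fails with probability at most $5R(\rho)e^{-cm}$, and the pass takes $O(m_0+\log R(\rho))$ measurements in expectation.

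From now on let $\rho$ be the last radius. We have $\rho\ge\|G\|_\Sigma/6\ge|G|/(6d^2)$ and $\rho_0\le n^5|G|$, so there are $O(\log n)$ passes. The logarithms of their ratios $R$ telescope in steps of nine, and add up to at most $-9\log\Pi(B(G,\rho/64))$.

The component of $\Pi$ with scale $\rho$ has weight at least $n^{-C}$. By (6), $B(G,\rho/64)$ contains $\rho B(\widehat G,1/128)$. For $v$ uniform in $B(\widehat G,1/128)$, we have $\|v\|_\Sigma\le7$ and $\mathbb E_v|v\cdot Y|\le|\widehat G\cdot Y|+1$. That ball has volume at least $c^dd^{-d/2}$. Jensen's inequality and Lemma 4.1, with $\nu'=\nu_{t+1}$, now give

$$-\log\Pi(B(G,\rho/64))\le Cd\big(1+\mathrm{KL}(\nu_{t+1}\|\nu_t)+\mathbb E_{\nu_{t+1}}|\widehat G\cdot Y|\big)+4r_t\log d .$$

Since $\nu_{t+1}$ is the conditional law of $X$, (6) shows that the right-hand side has expectation $O(d\,\mathbb E\Delta_t)$. The terms $m_0$ and the output step add $O(d)$ measurements. Summing over $t$ and applying Theorem 3.1 completes the proof. $\square$

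## 5 Budgets that suffice

One crash can pay for $b$ measurements.

**Lemma 5.1** *With correct answers to questions about $g$, a block of $b$ measurements can be taken with $O(1)$ answers no and $e^{O(b)}$ questions, both in expectation.*

**Proof.** Draw $\zeta$ uniformly from $[0,1]^b$, and put $w=H(G-a)/(\delta\rho)+\zeta$. This is a known affine function of $g$. If $k_*$ is the integer vector nearest to $w$, then $\omega=\delta(k_*-\zeta)$ has the required law. So it suffices to find $k_*$.

For a constant $D$, we have $\|w\|\le(D-1)\sqrt b$ with probability at least $1-e^{-b}$. List the $e^{O(b)}$ integer vectors $k$ with $\|k\|\le D\sqrt b$. Lower a level $\tau$ from $D^2b$ in steps of $b^{-2}$. At each level, and for each listed $k$, ask whether

$$2k\cdot w-\|k\|^2\le\tau.\tag{7}$$

Stop at the first no. For $k=0$ no evaluation is needed, and this vector stops the sweep once $\tau<0$.

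The left-hand side of (7) equals $\|w\|^2-\|w-k\|^2$. When the bound on $\|w\|$ holds, the vector that stops the sweep therefore satisfies $\|w-k\|^2\le\|w-k_*\|^2+b^{-2}$. It equals $k_*$ unless some $w_i$ is within $b^{-2}/2$ of a half-integer, which has probability at most $1/b$.

Check the $2b$ inequalities $\pm(w_i-k_i)\le1/2$, stopping at the first no. If one fails, determine each coordinate separately: find its sign, then walk outward through the half-integers until a no. This costs at most two answers no and $O(1+|w_i|)$ questions per coordinate. The expected number of answers no is at most $2+2b(1/b+e^{-b})$. $\square$

**Theorem 5.1** *Let $n\ge C$, $2^{-n}\le\varepsilon\le1/2$, and let $b$ be an integer with $1\le b\le n/\log n$. There is a $(T,K)$-method with $K=C_1n^2L/b$ and $T=e^{C_1b}K$, where $C_1$ is an absolute constant.*

**Proof.** Take $\eta=e^{-C_2n}$ with $C_2$ large. Each probe step then receives $O(n/b)$ answers no. By (2) and Lemma 3.3(iii), $|G|$ is known in advance up to a factor $e^{O(n)}$. The bisection for $\rho_0$ can thus be restricted to $O(n)$ exponents, and takes $O(\log n)=O(n/b)$ questions. By Theorems 3.1 and 4.1 and Lemma 5.1, the corrected run receives $O(n^2L/b)$ answers no and asks $e^{O(b)}n^2L/b$ questions, in expectation.

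We next show that accidents are rare. The linearization in Lemma 2.1 fails with probability at most $\eta$ per iteration. In a block, the gradient of $w_i$ with respect to $g$ has expected norm $e^{O(n)}$, by (2), Lemma 3.3(iii), and the bound $\rho\ge\|G\|_\Sigma/6$. Given $H$, each $w_i$ is uniform modulo one, and $k\cdot w$ has density at most one for every nonzero integer vector $k$. Some question of the block therefore falls within the tolerance of Lemma 2.1 with probability at most $\eta e^{O(n)}$.

In the bisection, the tolerance is negligible compared with $n^{-4}|G|$, so a bad $\rho_0$ has probability $O(n^{-4})$. A bad candidate is accepted with probability $O(e^{-cm_0})$ per pass. The expected numbers of iterations and blocks are $O(n^2)$ and $O(n^3)$. Hence the actual and corrected runs agree, up to the end of the latter, with probability $1-o(1)$.

Stop the algorithm when it reaches $T$ questions or $K$ answers no. By Markov's inequality, for large $C_1$ it has then found a solution with probability at least $2/3$ under the prior. Fixing its random choices gives a deterministic decision tree with the same property.

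Because questions lie on a fixed finite grid, there are finitely many such trees. Identify two problems when the same trees solve both. This gives a finite zero-sum game in which, against every mixed strategy of the adversary, some tree succeeds with probability at least $2/3$. By the minimax theorem, one distribution over trees succeeds with probability at least $2/3$ on every problem. $\square$

**Proof of Theorem 1.1(ii).** Take $b=\lceil C_1n^2L/K\rceil$. The lower bound on $K$ ensures $b\le n/\log n$. If $b=1$, the budget $T\ge K\log(eT/K)\ge Cn^2L$ suffices. If $b\ge2$, then $b\le(2C_1/C)\log(eT/K)$, and so $e^{C_1b}K\le T$ for large $C$. $\square$

## 6 Budgets that are necessary

A solution can be described with $O(nL)$ bits, so counting solutions is not enough. We show instead that a successful method must learn about $n^2/4$ coefficients of the constraints.

**Proof of Theorem 1.1(i).** Let $m=\lfloor(n-1)/2\rfloor$. Draw $\xi_1,\ldots,\xi_m$ independently and uniformly from $[0,1]^m$, and put $u_i=(1,\xi_i)/\sqrt{m+1}$. For $v\in\mathbb R^m$ and $w\in\mathbb R^{m+1}$, consider

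$$\min\ -\frac1{3m}\sum_iv_i\qquad\text{s.t.}\qquad\|w\|\le1,\quad-1\le v_i\le2+u_i\cdot w\quad(i=1,\ldots,m).$$

Confine any spare coordinate to $[-1,1]$. After shrinking the feasible set by the factor $3\sqrt n$, this is a problem of the form (1). Fix the random choices of a $(T,K)$-method so that it succeeds with probability at least $2/3$ over the $\xi_i$.

*A solution determines $\sum_i\xi_i$.* Put $u=\sum_iu_i$. A solution satisfies $\|u\|-u\cdot w\le3m\varepsilon$, whence $\|w-u/\|u\|\|^2\le6\sqrt n\,\varepsilon$. The first coordinate of $u/\|u\|$ is at least $(m+1)^{-1/2}$. Dividing the other coordinates of $w$ by the first, and multiplying by $m$, therefore recovers $\sum_i\xi_i$ to within $r=n^3\sqrt\varepsilon$.

*Each $\xi_i$ is confined to a small set.* Group the instances according to which of the $m$ hidden inequalities hold at each evaluation. Each group is a product $P_1\times\cdots\times P_m$ of convex sets, and the output is constant on it. Call a group of positive measure *good* if the conditional probability of success is at least $1/4$. Good groups have total measure at least $1/2$.

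Within a good group the $\xi_i$ are independent. So for each $i$, some ball $B(a,r)$ meets $P_i$ in a set $E$ with at least a quarter of its volume. Suppose that $x\in P_i$ and $\|x-a\|>50mr$. The five sets

$$(1-\lambda)E+\lambda x,\qquad\lambda=j/(25m),\quad j=0,\ldots,4,$$

are then disjoint subsets of $P_i$, each of volume at least $\frac{21}{25}\operatorname{vol}E$. This is impossible. Hence $\operatorname{diam}P_i\le100mr\le50n^4\sqrt\varepsilon$.

*Good groups have short descriptions.* Since the objective is known, the times of the crashes determine all evaluated points. There are at most $(eT/K)^K$ possibilities for these times.

Let $x_i$ be the lexicographically least point of the closure of $P_i$. The lexicographically smaller points form a convex set. By Helly's theorem, at most $m$ of the inequalities defining the closure suffice to exclude that set. Thus $x_i$ is determined by the cube, by the inequalities from feasible evaluations, and by at most $m$ inequalities from crashes, each with its orientation. Given the crash times, this leaves at most $(2K+1)^m$ possibilities for $x_i$.

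Covering the good groups by cubes centered at $(x_1,\ldots,x_m)$ gives

$$\tfrac12\le(eT/K)^K\big[(2K+1)\,100n^4\sqrt\varepsilon\,\big]^{m^2}.$$

If $K\ge n^2L$, there is nothing to prove. Otherwise, since $\varepsilon\le n^{-20}$ and $n$ is large, the bracket is at most $\varepsilon^{1/10}$. Taking logarithms completes the proof. $\square$

## 7 Unlimited feasible evaluations

When only crashes are counted, one crash is worth one exact cut, up to a constant factor. The lower bound adapts the nested functions of Nemirovski and Yudin [16].

**Proof of Theorem 1.1(iii).** For the upper bound, we use Section 2.1, whose arguments hold for all $\varepsilon\le1/2$ and all $b$. Take $\eta$ very small and $b$ so large that the search receives $O(1)$ answers no. Run the sweep (7) with $g$ in place of $w$, over a fine net of $\varepsilon^{-1}B$ and with very small steps. It finds $\hat g$ with $\|\hat g-g\|\le\varepsilon/200$ at the price of one no.

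By (2), the halfspace $\hat g\cdot(x-\bar x)\le0$ contains $y_*+\sigma B$ unless the iteration is final. Start from $2B$ and always cut through the centroid. Each cut leaves at most a fraction $1-1/e$ of the volume [11]. A final iteration therefore occurs within $O(nL)$ cuts.

For the lower bound, put $\lambda=1/10$ and $J=\lfloor\log_{100}(1/(4\varepsilon))\rfloor$. For a sign string $u$ of length $j\ge0$, let

$$c_u=\sum_{i\le j}u_i\lambda^i,\qquad h_u(y)=\lambda^j|y-c_u|-\lambda^{2j}/2 .$$

For $w\in\{\pm1\}^J$, let $F_w$ be the maximum of $h_u$ over the prefixes $u$ of $w$. Then $F_w(c_w)<0$. Also, $F_w(y)<\lambda^{2J}/2$ forces $|y-c_w|<\lambda^J$, which determines $w$.

We claim that $\{w:F_w(y)\le t\}$ is either empty or the set of all strings with a given prefix. Fix a prefix of length $j-1$. Among its two extensions by one sign, let $u$ be one that maximizes $D=|y-c_u|$. Then $D\ge\lambda^j$, so $h_u(y)\ge\lambda^jD/2$. The other extension gives a value at most $h_u(y)$, and every longer extension gives at most

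$$\lambda^{j+1}(D+\lambda^j/9)\le h_u(y).$$

Hence $F_w(y)$ is constant on the branch $u$, and no larger on the other branch. Either all extensions of the prefix belong to the set, or none on the branch $u$ does. The claim follows by induction.

Now draw $w^1,\ldots,w^{n-1}$ independently and uniformly, and minimize $t/2$ subject to

$$y\in[-1,1]^{n-1},\qquad\max_iF_{w^i}(y_i)\le t\le2.$$

After moving $(0,1)$ to the origin and shrinking by the factor $2\sqrt n$, this is a problem of the form (1). By the claim, each point either is always infeasible or is feasible exactly when certain signs take prescribed values. A solution has $t<2\varepsilon\le\lambda^{2J}/2$, so it prescribes all $M=(n-1)J$ signs.

Append an evaluation at the returned point. At each evaluation not already known to crash, reveal its unknown prescribed signs one at a time, until one is wrong or all are revealed. Each newly revealed sign is wrong with probability $1/2$, independently, and distinct wrong signs correspond to distinct crashes. A successful run reveals all $M$ signs. Therefore $\mathbb P(\mathrm{Bin}(M,\frac12)\le K)\ge2/3$, which gives $K\ge M/2\ge cnL$. $\square$

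## 8 Concluding remarks

For large $n$ and $2^{-n}\le\varepsilon\le n^{-20}$, Theorem 1.1 determines the achievable budgets, up to constants, by the relation

$$K\log(eT/K)\asymp n^2\log(1/\varepsilon)$$

whenever $K\ge CnL\log n$. No number of feasible evaluations brings $K$ below order $nL$. These limits apply to every method that sees only extreme barrier values, and so to any choice of search and poll steps in direct search.

We have not determined the best $T$ when $K$ lies between the orders $nL$ and $nL\log n$. Nor have we determined the sharp trade-off outside the stated range of $\varepsilon$, or for deterministic methods. The exponent $20$ has not been optimized. Finally, Algorithm 2.1 manipulates conditional laws exactly and its prior is removed nonconstructively. It is open whether the same budgets can be met with arithmetic work polynomial in $T$.

## A Probabilistic and matrix facts

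If $u$ is a real log-concave random variable with $\mathbb Eu^2=\tau^2>0$, Borell's lemma [3] gives

$$\mathbb E|u|\ge c\tau,\qquad\mathbb E\,e^{|u|/(C\tau)}\le2.\tag{A.1}$$

For a standard Gaussian vector $z\in\mathbb R^m$,

$$\mathbb P\big(\tfrac58\sqrt m<\|z\|<3\sqrt m\big)\ge1-e^{-cm}.\tag{A.2}$$

The smallest singular value of a standard Gaussian $9d\times d$ matrix is at least $\sqrt d$ with probability at least $1-e^{-d/2}$; see [5].

For a finite measure $\lambda$ on $\mathbb R^d$ with bounded support, the Cauchy–Binet formula reads

$$\det\int uu^\top d\lambda=\frac1{d!}\int\det(u_1,\ldots,u_d)^2\,d\lambda^{\otimes d}.\tag{A.3}$$

Suppose that $D=\int uu^\top d\lambda$ is positive definite, and that $0<w\le1$ with $\log w$ integrable. By (A.3) and Hölder's inequality, $t\mapsto\log\det\int w^tuu^\top d\lambda$ is convex on $[0,1]$. Its tangent at zero gives

$$\log\det\int w\,uu^\top d\lambda\ge\log\det D+\int(u^\top D^{-1}u)\log w\,d\lambda.\tag{A.4}$$
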